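# Nonreversible Markov Chains with Small Hitting Times for Incremental Optimization in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov incremental subgradient method passes its iterate between neighbors according to a doubly stochastic matrix, and its iteration bound is proportional to the largest hitting time of that matrix. On $N$ nodes this time is at least $N-1$, while the best reversible chain can need order $N^2$. We study the best chain without reversibility. On networks of bounded degree, its worst-case hitting time is, up to logarithmic factors, $N^{4/3}$ under 2-connectivity and $N$ under 3-connectivity. On $t$-tough networks of arbitrary degree it is, again up to logarithmic factors, $N^{3/2}$ for $1/2<t\le1$ and $N$ for every fixed $t>1$. The last result is a Markov chain analogue of Chvátal's toughness conjecture, with a sharp threshold. The chains are computed centrally in polynomial time. On all connected networks of bounded degree we approximate the optimum within $O(N^{1/3}\log^{4/3}N)$, and we show that the ratio $N^{1/3-\varepsilon}$ is NP-hard already for degree seven.

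**Key words.** distributed optimization, nonreversible Markov chain, hitting time, toughness

**AMS subject classifications.** 60J10, 05C81, 05C40, 90C25

## 1. Introduction.

Let the $N$ nodes of a connected undirected graph $\mathcal G$ hold convex functions $f_1,\dots,f_N$ and cooperate to solve

$$\text{minimize}\quad \sum_{n=1}^N f_n(x)\qquad\text{subject to}\quad x\in\mathcal X. \tag{1.1}$$

The Markov incremental subgradient method (MISM) of Johansson, Rabi, and Johansson [13] iterates

$$x_{k+1}=\mathcal P_{\mathcal X}\{x_k-\alpha g_{w_k}(x_k)\}, \tag{1.2}$$

where $g_n$ is a subgradient of $f_n$ and $w_k$ is a Markov chain on the nodes. Its transition matrix $P$ must be *admissible*: irreducible, doubly stochastic, and zero at every pair of distinct nonadjacent nodes.

Suppose that $P$ is also aperiodic, the subgradients are bounded by $C$, and the optimal set $\mathcal X^*$ is nonempty. By [13, Theorem 1 and Table 4.1], a suitable stepsize reaches accuracy $\gamma$ within $KD$ expected iterations, where

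$$K=\max_i\mathbb E_i[(T_i^+)^2],\qquad D=NC^2\gamma^{-2}\operatorname{dist}(x_0,\mathcal X^*)^2,$$

and $T_i^+$ is the return time to $i$. The cyclic method of Nedić and Bertsekas [16] has the bound $N^2D$, but it needs a Hamiltonian cycle or multi-hop routing. The comparison in [13] is left to depend on the network and on $P$. We ask how small $K$ can be made.

Let $T_b$ be the hitting time of $b$, and put

$$H(P)=\max_{a,b}\mathbb E_aT_b,\qquad H^*(\mathcal G)=\inf_{P\text{ admissible}}H(P).$$

For the uniform distribution $\pi$ we have $\mathbb E_i[(T_i^+)^2]=N(2\mathbb E_\pi T_i+1)$, and the random target lemma gives $H(P)\le2\max_i\mathbb E_\pi T_i$; see [2, Chapter 2]. Hence

$$NH(P)\le K-N\le2NH(P), \tag{1.3}$$

so it is enough to study $H^*$. Since mean return times equal $N$, always $H^*\ge N-1$.

Earlier work covers two extremes. The Metropolis chain has hitting time $O(N^2)$ on every graph [17], and the mean hitting time can be minimized over reversible chains by convex programming [18]. On a Hamiltonian graph, following a Hamiltonian cycle is optimal [4, 15]; see [5] for other stationary distributions. The problem over all admissible chains is nonconvex, and we know of no earlier bound below $O(N^2)$ for the classes treated here.

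A graph is *$t$-tough* if deleting a node set $S$ leaves at most $\max\{1,|S|/t\}$ components. Chvátal [7] conjectured that a sufficiently large constant toughness forces a Hamiltonian cycle. No constant below $9/4$ does so [3]. Nor do 3-connectivity and bounded degree, under which Hamiltonicity remains NP-complete [11].

We show that a Markov chain needs much less. We have $H^*=O(N\log^2N)$ on 3-connected graphs of bounded degree, on 3-connected unit disk graphs, and on $t$-tough graphs for each fixed $t>1$. Lowering the connectivity to 2 raises the worst-case exponent for bounded degree to exactly $4/3$. Lowering the toughness to 1 raises it to exactly $3/2$. We also determine the exponent of approximability of $H^*$ for bounded degree.

As in [13], the next node depends only on the current one. With extra state, as in lifted chains [6], a tour of a spanning tree already has linear length.

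Section 2 constructs the chains, and Section 3 proves the upper and lower bounds. Section 4 compares the results with existing methods, and Section 5 lists what remains open. Logarithms are to base 2.

## 2. Algorithm.

We treat four classes of networks together.

**ASSUMPTION 1.** *The graph $\mathcal G$ has $N\ge3$ nodes, and one of the following holds.*

*i) It is 3-connected, and no node has more than $\beta$ pairwise nonadjacent neighbors.*

*ii) It is $t$-tough with $t>1$.*

*iii) It is 2-connected, with degrees at most $\Delta$.*

*iv) It is $t$-tough with $t>1/2$.*

*Remark:* In case i), one can take $\beta$ to be the maximum degree, or $\beta=5$ for a unit disk graph. In case iv), $\mathcal G$ is 2-connected.

A *block* of a graph is a bridge or a maximal 2-connected subgraph. The *block forest* joins each node to the blocks that contain it. A *cactus* is a connected graph whose blocks are edges or cycles. A chain can circle each cycle of a cactus in one direction without remembering anything. We therefore look for a spanning cactus with few blocks between any two nodes.

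We build it recursively, as path separators are used to build search trees in [1]. The first lemma is due to Kao [14].

**LEMMA 1.** *Every connected graph $Y$ contains a node or a cycle $\Gamma_Y$ whose deletion leaves components with at most $|Y|/2$ nodes.*

*Proof.* In a depth-first search tree, take the path from the root to the deepest node whose subtree has more than $|Y|/2$ nodes. Deleting this path leaves small enough components. Remove end nodes from the path while this remains true.

If two distinct ends remain, restoring either one creates a component with more than $|Y|/2$ nodes. These two components share a node off the path. The ends are therefore joined outside the path, which closes the required cycle. $\square$

Let $Z$ be a nonempty node set, $Y$ a component of $\mathcal G-Z$, and $F=Y-\Gamma_Y$. A *connection* of length $r$ is a sequence of *joints* $z_0,\dots,z_r$ such that:

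- $z_0\in Z$ and $z_r\in\Gamma_Y$;
- $z_0z_1$ and $z_{r-1}z_r$ are edges;
- if $r\ge2$, there is a path $z_1,B_2,z_2,\dots,B_{r-1},z_{r-1}$ in the block forest of $F$.

Its *links* are the first and last edges and, for each $B_j$, a cycle of $B_j$ through $z_{j-1}$ and $z_j$. If $B_j$ is a bridge, the link is $B_j$ itself. The edge $z_0z_1$ is the *stem*.

The algorithm starts with $Z=\{o\}$ for any node $o$. In each round it does the following for all components $Y$ of $\mathcal G-Z$.

1. Choose $\Gamma_Y$ by Lemma 1.
2. Choose a connection to $\Gamma_Y$. Use Lemma 4 below in case ii), and Lemma 3 with $A=\emptyset$ otherwise.
3. Add $\Gamma_Y$ and the links to the cactus, and add their nodes to $Z$.

Consecutive links share only a joint, and other links of a connection are disjoint, so the result is a cactus. Component sizes halve, so there are at most $\rho=\lceil\log N\rceil$ rounds.

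In case iv), we process only components with more than $\sqrt N$ nodes. Every $1/2$-tough graph has a spanning tree of degree at most 4 [21], and then one of degree at most 5 can be found in polynomial time [10]. We root such a tree at $o$ and finish the cactus by joining every remaining node to its parent.

### 2.1. Transition Probabilities.

A *circulation* is a nonnegative irreducible matrix $Q$ in which each row sum equals the corresponding column sum. The common value $Q(u)$ is the *load* of $u$. If $Q$ is supported on $\mathcal G$ and has loads at most $L$, then

$$P(u,v)=\frac{Q(u,v)}{2L}\quad(u\ne v), \tag{2.1}$$

with the remaining probability on the diagonal, is admissible and aperiodic.

Define $Q_0$ by sending flow 1 around each cactus cycle in one direction, flow $w$ both ways along each stem, and flow 1 both ways along every other bridge of the cactus.

In cases i) and ii), we take $Q=Q_0$ and $w=1/(\beta\rho)$, with $\beta=1$ in case ii). In the other cases, $w=1/m$, where

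$$m=\max\{10,\Delta,\lceil(N/\log^2N)^{1/3}\rceil\}\ \text{ in iii)},\qquad m=\max\{10,\lceil\sqrt N\rceil\}\ \text{ in iv)}.$$

We then obtain $Q$ by adding $\psi/m$ to $Q_0$, where $\psi$ is the signed flow of Lemma 5 below, with $|\psi|\le5$. On a cactus cycle this changes the forward flow, which stays in $[1/2,3/2]$. On every other edge it adds $|\psi|/m$ in the direction of $\psi$.

## 3. Hitting Time Analysis.

### 3.1. Technical Preliminaries.

A circulation defines a chain with transition probabilities $Q(u,v)/Q(u)$. The *weight* of a finite walk is its probability times the load of its first node. Since the loads form a stationary measure, weights are proportional to long-run frequencies.

For a nonempty node set $W$, a *$W$-excursion* is a walk of positive length with both ends, and no interior node, in $W$. The *trace* $Q_W(u,v)$ is the total weight of the $W$-excursions from $u$ to $v$. A trajectory is a concatenation of such excursions. Hence $Q_W$ is a circulation with unchanged loads, and traces can be taken in stages. Also, counted with multiplicity, the $W$-excursions use each arc $(u,v)$ with total weight $Q(u,v)$.

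For $a\ne b$, define the *resistance*

$$R(a,b)=1/Q_{\{a,b\}}(a,b),$$

and let $R_{\max}$ be its largest value. Resistance is unchanged by taking traces or altering the diagonal. The next lemma collects standard potential theory; compare [2, 12].

**LEMMA 2.** *Let $Q$ be a circulation.*

*a) $R$ is a metric, and $1/Q(a)\le R(a,b)\le1/Q(a,b)$. If a node $z$ separates $a$ from $b$, then $R(a,b)=R(a,z)+R(z,b)$. If $Q$ is an admissible matrix, then $\mathbb E_aT_b+\mathbb E_bT_a=NR(a,b)$.*

*b) Suppose that $a,b\notin U$ and that $U$ exchanges flow with no other outside node. Then $1/R(a,b)\ge|Q(a,U)-Q(U,a)|$.*

*c) Let $h(u)$ be the probability of reaching $a$ before $b$ from $u$, and let $\kappa=1/R(a,b)$. Then*

$$\sum_{u,v}Q(u,v)(h(u)-h(v))^2=2\kappa. \tag{3.1}$$

*If $a\in U$ and $b\notin U$, then*

$$\kappa=\sum_{u\in U,\,v\notin U}Q(u,v)(h(u)-h(v))-\sum_{u\in U}\nu(u)h(u), \tag{3.2}$$

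*where the net outflows $\nu(u)=\sum_{v\notin U}(Q(u,v)-Q(v,u))$ sum to zero over $U$.*

*Proof.* By the renewal theorem, the commute time between $a$ and $b$ is $R(a,b)\sum_uQ(u)$. Together with the definition of $R$, this gives a).

For b), let $q_{aa},q_{ab},q_{ba}$ be the weights of the $\{a,b\}$-excursions through $U$ with the indicated ends. Then $Q(a,U)=q_{aa}+q_{ab}$ and $Q(U,a)=q_{aa}+q_{ba}$. Both $q_{ab}$ and $q_{ba}$ lie in $[0,1/R(a,b)]$.

For c), the sum $\sum_vQ(u,v)(h(u)-h(v))$ equals $\kappa$ at $a$ and vanishes outside $\{a,b\}$. Multiplying by $2h(u)$ and summing gives (3.1). Summing over $U$ gives (3.2). Both steps use the equality of row and column sums. $\square$

The second lemma of this section finds a connection that is short except where it runs through small cuts. For $2\le j\le r-2$, let $D_j$ be the component of $F-\{z_{j-1},z_{j+1}\}$ containing $z_j$. It contains no other joint.

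Given $A\subseteq Z$, call $z_j$ *narrow* if all outside neighbors of $D_j$ in $\mathcal G$ lie in $A\cup\{z_{j-1},z_{j+1}\}$. The other joints, including $z_0,z_1,z_{r-1},z_r$, divide the connection into *stretches*. Put $\Lambda=4\log N+6$.

**LEMMA 3.** *If $Y$ has a neighbor in $Z\setminus A$, there is a connection from $Z\setminus A$ to $\Gamma_Y$ in which at most $\Lambda$ joints are not narrow.*

*Proof.* If $Z\setminus A$ is adjacent to $\Gamma_Y$, use one edge. Otherwise take a component of $F$ adjacent to $Z\setminus A$. It is also adjacent to $\Gamma_Y$. Color its nodes red if they are adjacent to $Z\setminus A$, and blue if they are adjacent to $\Gamma_Y$. A node may receive both colors.

Let $\mathcal T$ be the smallest subtree of the block forest that contains the colored nodes. Call a vertex of $\mathcal T$ *major* if it is colored or has degree at least 3, and suppress the other vertices. The resulting tree has at most $N$ leaves, and its uncolored vertices have degree at least 3. Every vertex is therefore within distance $\log N$ of a colored one.

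On a walk from red to blue, some vertex that close to red equals or is adjacent to one that close to blue. Thus $\mathcal T$ has a red-to-blue path with at most $2\log N+2$ major vertices. Extend it by an edge at each end to obtain a connection.

If none of $B_j,z_j,B_{j+1}$ is major, no branch of the block forest leaving the path at these three vertices contains a colored node. Then $D_j$ is uncolored and $z_j$ is narrow. Each major vertex excludes at most two joints. Adding $z_0$ and $z_r$ gives the count. $\square$

The next lemma uses toughness to keep many stems from sharing a node.

**LEMMA 4.** *Let $\mathcal G$ be $t$-tough with $t>1$, and let $s=\lceil2/(t-1)\rceil$. The components of $\mathcal G-Z$ have connections of length at most $2s\Lambda$ with pairwise distinct first nodes.*

*Proof.* Suppose not. By Hall's theorem, there is a family $\mathcal Y$ of components with $|\mathcal Y|>|A|$, where $A$ is the set of first nodes of all their connections of length at most $2s\Lambda$.

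For each $Y\in\mathcal Y$, we find $S_Y\subseteq Y$ such that $Y$ contains at least $(|S_Y|+1)/t$ components of $\mathcal G-A-S_Y$. If $Y$ has no neighbor in $Z\setminus A$, take $S_Y=\emptyset$.

Otherwise, Lemma 3 gives a connection starting outside $A$, so its length exceeds $2s\Lambda$. One of its stretches, starting at $z_p$ say, has more than $2s$ links. Take

$$S_Y=\{z_p,z_{p+2},\dots,z_{p+2s}\}.$$

The $s$ sets $D_{p+1},D_{p+3},\dots,D_{p+2s-1}$ are distinct components of $\mathcal G-A-S_Y$, and $ts\ge s+2=|S_Y|+1$.

Now delete $S=A\cup\bigcup_YS_Y$. The number of components is at least $\sum_Y(|S_Y|+1)/t>|S|/t$. It is also at least two: if $A\ne\emptyset$, then $|\mathcal Y|\ge2$, and if $A=\emptyset$, then $Z$ supplies another component. This contradicts toughness. $\square$

Under 2-connectivity, long stretches cannot be avoided, and we drive a weak current through them. Call a stretch *long* if it has at least $m$ interior joints. The cactus has at most $N/m$ long stretches.

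A *signed flow* is an antisymmetric function on the edges with zero net outflow at every node. Its *current* in a long stretch starting at $z_p$ is its net flow from $z_p$ into $D_{p+1}$.

**LEMMA 5.** *In cases iii) and iv), there is an integer signed flow $\psi$ with $|\psi|\le5$ that has nonzero current in every long stretch and uses at most $N/m$ edges outside the cactus.*

*Proof.* Consider a long stretch. By 2-connectivity, some cycle contains $z_{p+1}$ and $o$. It enters $D_{p+1}$ from $z_p$ and leaves through $z_{p+2}$, so it has nonzero current.

Fix a spanning tree of the cactus. Its fundamental cycles span the signed flows of $\mathcal G$, so one of them has nonzero current. Add the corresponding edge to the tree, and do this for every long stretch.

In the resulting graph, split each starting node $z_p$ into two adjacent nodes, one of which keeps exactly the edges to $D_{p+1}$. Different long stretches have different starting nodes. Every signed flow extends uniquely to the split graph, and each new edge carries the current of its stretch. Hence no new edge is a bridge.

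Seymour's theorem [19] says that every bridgeless graph has a signed flow with values in $\{\pm1,\dots,\pm5\}$. Such a flow can be found in polynomial time [22]. Apply this after deleting the bridges, and contract the new edges. $\square$

### 3.2. Proof of the Upper Bounds.

We can now state the main result.

**THEOREM 1.** *Under Assumption 1, the algorithm computes in polynomial time an admissible aperiodic matrix $P$ with*

$$H(P)=\begin{cases}O(\beta N\log^2N)&\text{in case i)},\\[2pt] O\big(\tfrac{t}{t-1}N\log^2N\big)&\text{in case ii)},\\[2pt] O(N^{4/3}\log^{4/3}N+\Delta N\log^2N)&\text{in case iii)},\\[2pt] O(N^{3/2}\log^2N)&\text{in case iv)}.\end{cases}$$

*The implied constants are absolute.*

*Proof.* Lemmas 1, 3, and 5 are constructive. For Lemma 4, compute shortest connections in the block forests and choose a matching that minimizes the largest length. This does not require knowing $t$.

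By (2.1) and Lemma 2a),

$$H(P)\le4NL\max_vR(o,v), \tag{3.3}$$

where $R$ is the resistance of $Q$. We first bound $L$, and then $R$.

*Loads.* A node lies in at most two cactus blocks from the round in which it is added. In case i), it starts at most $\beta$ stems per later round, since these lead to different components. In case ii), it starts at most one. Thus $L\le3$ in these cases.

In cases iii) and iv), a node meets at most nine cactus edges other than stems, each carrying at most $3/2$ in either direction. Each stem or non-cactus edge carries at most $6/m$. In case iii), a node meets at most $\Delta\le m$ such edges.

In case iv), the processed components with sizes in $(2^j\sqrt N,2^{j+1}\sqrt N]$ are disjoint for each $j\ge0$. There are therefore at most $2\sqrt N$ stems in all, and at most $N/m\le m$ non-cactus edges in use. In both cases $L\le32$.

*Resistance of a block.* Fix $v$. Let $W$ be the set of nodes of the cactus blocks between $o$ and $v$. For $u\in W$, let $\lambda(u)$ be the weight of the $W$-excursions from $u$ that use a non-cactus edge. In cases i) and ii), $\lambda=0$. Otherwise, the total flow on those edges gives

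$$\sum_{u\in W}\lambda(u)\le5N/m^2. \tag{3.4}$$

A stem has resistance at most $1/w$, and any other bridge at most 1. For a cycle, consider its directed arc from the entry node to the exit node. A $W$-excursion from an interior node $u$ of the arc that uses only cactus edges either takes the next edge of the arc or returns to $u$. The next edge has flow at least $1/2$. Hence, on leaving $u$, the chain on $W$ advances with probability at least $1/(1+2\lambda(u))$.

A subarc whose interior values of $\lambda$ sum to at most 1 is therefore traversed with weight at least $e^{-2}/2$. Its ends have resistance at most $2e^2$. Cutting the arc greedily into such subarcs bounds the resistance across the cycle by

$$2e^2\Big(1+\sum_{u\text{ interior to the arc}}\lambda(u)\Big). \tag{3.5}$$

The interiors of the arcs in different blocks are disjoint.

*Cases i) and ii).* The route from $o$ to $v$ meets at most one connection from each round. It follows an initial part of that connection, and possibly the cycle $\Gamma_Y$ at its end. In case i), no joint is narrow, because a narrow joint would give a cut of two nodes. So connections have length at most $\Lambda$. In case ii), they have length at most $2s\Lambda$. The triangle inequality gives

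$$R(o,v)=O(\rho(\beta\rho+\Lambda))\qquad\text{and}\qquad R(o,v)=O(\rho(\rho+s\Lambda)),$$

respectively.

*Cases iii) and iv).* Consider a long stretch $z_p,\dots,z_q$. No cactus block contains both $z_p$ and $z_{p+2}$, so $Q_0$ has zero net flow from $z_p$ into $D_{p+1}$. For $Q$, this net flow has absolute value at least $1/m$.

For $p+2\le j\le q$, the set $U=D_{p+1}\cup\dots\cup D_{j-1}$ has only the outside neighbors $z_p$ and $z_j$. All neighbors of $z_p$ in $U$ lie in $D_{p+1}$. Lemma 2b) gives

$$R(z_p,z_j)\le m.$$

A connection has fewer than $\Lambda$ stretches, and those that are not long have at most $m$ links. Use the last inequality on long stretches, and the bounds for single blocks elsewhere. By (3.4) and (3.5),

$$R(o,v)=O(\rho\Lambda m+N/m^2).$$

This also covers the final tree edges in case iv), since the route contains at most $\sqrt N\le m$ of them. Substitution in (3.3) completes the proof. $\square$

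*Remark:* For any positive distribution $\pi$, multiply the right side of (2.1) by $\pi_{\min}/\pi_u$. The resulting chain has stationary distribution $\pi$, and (3.3) holds with $1/\pi_{\min}$ in place of $N$. Every such chain has a hitting time of at least $1/\pi_{\min}-1$. For fixed $\beta$ or $t$, cases i) and ii) are thus optimal within $O(\log^2N)$ for every $\pi$.

### 3.3. Proof of the Lower Bounds.

We now regard an arbitrary admissible $P$ as a circulation with unit loads. Lemma 2a) gives

$$H(P)\ge NR_{\max}/2. \tag{3.6}$$

A *thread* is a path whose interior nodes have degree two. The next lemma shows that a fast chain must drive a current through every long thread. The one after it shows that such currents slow the chain down elsewhere.

**LEMMA 6.** *If a thread has even length $m$ and net flow $\nu$, then $1/R_{\max}\le|\nu|+4/m$.*

*Proof.* Orient the thread so that $\nu\ge0$. Every edge has a backward flow $r\le1$ and forward flow $r+\nu$. Removing an interior node by a trace preserves $\nu$. It replaces the adjacent backward flows $r_1,r_2$ by $r_1r_2/(r_1+r_2+\nu)$, whose reciprocal is at least $1/r_1+1/r_2$.

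Reduce each half of the thread to one edge. Each then has backward flow at most $2/m$, so the flow leaving the midpoint is at most $\nu+4/m$. Apply Lemma 2a) after deleting the diagonal. $\square$

**LEMMA 7.** *Let $Q$ have loads at most 1, and let $0<\phi\le1$. Let $X_1,\dots,X_k$ be disjoint sets of at most $n$ nodes, none containing $b$. Suppose that each meets every undirected path from $a$ to $b$ in the support of $Q$, and that each is connected by pairs with $Q(u,v)+Q(v,u)\ge\phi$. Then $R(a,b)\ge k\phi/(8n^3)$.*

*Proof.* With $h$ and $\kappa$ as in Lemma 2c), let

$$E_j=\sum_{u\in X_j}\sum_vQ(u,v)(h(u)-h(v))^2.$$

By Cauchy–Schwarz, the oscillation of $h$ on $X_j$ is at most $\sqrt{nE_j/\phi}$.

Apply (3.2) with $U$ the complement of the component of $b$ after deleting $X_j$. Only $u\in X_j$ contribute. The first sum is at most $\sqrt{nE_j}$. The second is at most $n$ times the oscillation in absolute value, since $|\nu(u)|\le1$ and $\sum_u\nu(u)=0$. Thus $\kappa^2\le4n^3E_j/\phi$. Sum over $j$ and use (3.1). $\square$

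**THEOREM 2.** *There is a constant $c>0$ for which arbitrarily large graphs of each of the following kinds exist:*

*a) 3-connected, with degrees at most 4 and $H^*\ge cN\log N$;*

*b) 2-connected, with degrees at most 3 and $H^*\ge cN^{4/3}$;*

*c) 1-tough, with $H^*\ge cN^{3/2}$.*

*Proof.* For a), take three complete ternary trees of depth $d$ and identify corresponding leaves. Deleting two nodes leaves the internal nodes of one tree intact. Every other surviving internal node retains one of three disjoint paths to the leaves. The graph is therefore 3-connected.

A position in the ternary tree corresponds to a triple of nodes, or to one node at a leaf. For a triple, let $\nu_i\in\mathbb R^3$ list the net flows from its nodes into the part of the graph belonging to its $i$th child. The coordinates of each $\nu_i$ sum to zero, so $\nu_1,\nu_2,\nu_3$ are linearly dependent. One of them is thus a combination of the other two with coefficients in $[-1,1]$.

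Starting at the root, always descend to such a child. This gives triples $X_0,\dots,X_{d-1}$ and a leaf $X_d=\{b\}$. Let $Q$ be the trace of $P$ on their union, and take $a\in X_0$.

Apply (3.2) with $U=X_0\cup\dots\cup X_j$. Its last sum is $\langle\nu_i,h|_{X_j}\rangle$ for the chosen child $i$. For either other child $i'$, let $q(u,v)$ be the weight of the excursions from $u$ to $v$ through that child's part. Then

$$\langle\nu_{i'},h|_{X_j}\rangle=\sum_{u,v\in X_j}q(u,v)(h(u)-h(v)).$$

By the choice of $i$, and with $E_j$ as in Lemma 7,

$$\kappa\le\sum_{u\in X_j}\sum_vQ(u,v)|h(u)-h(v)|\le\sqrt{3E_j}.$$

Squaring and summing over $j<d$ gives $R(a,b)\ge d/6$. Since $N=\Theta(3^d)$, part a) follows from (3.6).

For b), let $m$ be even and $k=m^2$. Take paths $a_1\dots a_k$ and $b_1\dots b_k$, and join each $a_j$ to $b_j$ by a thread of length $m$. Then $N=m^2(m+1)$.

If $R_{\max}\le m/8$, Lemma 6 shows that every thread has a net flow of size at least $\phi=1/(2R_{\max})$. Take the trace on the two paths, and apply Lemma 7 to $a_1$, $a_k$, and $X_j=\{a_j,b_j\}$ for $j<k$. This gives $R_{\max}^2\ge(k-1)/128$. In either case $R_{\max}\ge m/14$, which proves b).

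For c), let $m\ge4$ be even. Join each node of an $m$-clique to one further node $z$ by a thread of length $m$, so that $N=m^2+1$. The absolute net flows of the threads sum to at most 2, because $z$ has load 1. Lemma 6 gives $R_{\max}\ge m/6$.

To check toughness, delete a nonempty set $S$. If $z\in S$, every component without a clique node follows a different deleted node on its thread, so there are at most $|S|$ components. If $z\notin S$ and $S$ meets $p$ threads, at most $|S|-p$ components contain neither $z$ nor a clique node. There are at most two other components, and only one if $p<m$. Again the total is at most $|S|$. $\square$

The exponent in part b) also governs computation.

**THEOREM 3.** *a) For fixed $\Delta$, on every connected graph with degrees at most $\Delta$, an admissible $P$ with $H(P)=O(N^{1/3}\log^{4/3}N)\,H^*$ can be computed in polynomial time.*

*b) For every fixed $\varepsilon\in(0,1/3)$, approximating $H^*$ within $N^{1/3-\varepsilon}$ is NP-hard, even on 2-connected graphs with degrees at most 7.*

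*Proof.* For a), add the circulations of case iii) over the 2-connected blocks of $\mathcal G$, and put unit flows both ways on bridges. The loads are $O(\Delta)$, and resistances within a block are unchanged. If $\ell$ is the largest number of blocks between two nodes, (2.1) gives $H(P)=O(\ell N^{4/3}\log^{4/3}N)$. By Lemma 2a), every admissible matrix has $R_{\max}\ge\ell$, so $H^*\ge N\ell/2$.

For b), we reduce from 3-SAT with at most four occurrences of each variable, which is NP-complete [20]. Given a formula with $p$ variables and an even number $m$, build the following gadget.

- Take nodes $u_0,\dots,u_p$. For each of the two literals $l$ of variable $i$, join a node $v_l$ to $u_{i-1}$ and $u_i$.
- Form a *rail* that starts at $y$, passes one node $y_l$ per literal and one node $y_\sigma$ per clause, and ends at $y'$. Consecutive named nodes of the rail are joined by threads of length $m$. Join $v_l$ to $y_l$.
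- For each clause $\sigma$, join a node $q_\sigma$ to $y_\sigma$ by a thread of length $m$, and by edges to the nodes $v_l$ of its literals.

Let $n$ be the number of named nodes. Put $m^2$ copies in series, identifying $u_p,y'$ of each copy with $u_0,y$ of the next. Add the edge $u_0y$ in the first copy and $u_py'$ in the last. The graph has degrees at most 7 and $N=O(nm^3)$. It is 2-connected, since it arises by adding ears to a cycle that runs through all the $u_i$ and back along the rails.

Suppose that the formula is satisfiable. Send unit flow along the *top path* through the $u_i$ and the false literals, and back along the rails. For each true literal, send unit flow both ways on $v_ly_l$. For each clause in each copy, choose a true literal $l$ of the clause. Send flow $1/(2n)$ from $y_\sigma$ through $q_\sigma$, $v_l$, and $y_l$, and back along the rail.

The loads are at most 3, and every thread has a net flow of size at least $1/(2n)$. By Lemma 2a) and b), each node off the top path is within resistance $O(n^2)$ of the node $y$ of its copy. The same lemma puts each node $y$ within resistance 1 of the first $y$, and each node of the top path within resistance 1 of the first $u_0$. Thus $H^*=O(n^2N)$.

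Suppose that the formula is unsatisfiable, and let $P$ be admissible with $R_{\max}\le m/8$. By Lemma 6, every thread has a net flow of size at least $1/(2R_{\max})$. By conservation at $q_\sigma$, an edge from $q_\sigma$ to one of its literals carries at least $\phi=1/(6R_{\max})$ in some direction. Select one such literal for each clause in each copy.

In copy $j$, let $X_j$ consist of the selected literal nodes, the nodes $q_\sigma$, and the named rail nodes other than $y'$. In the trace on all named nodes, $X_j$ is connected by flows of at least $\phi$. The selected literals include a complementary pair, since otherwise they would give a satisfying assignment. Hence $X_j$ separates the first $u_0$ from the last $u_p$. Lemma 7 gives $R_{\max}^2\ge m^2/(48n^3)$.

This inequality also holds when $R_{\max}>m/8$, so $H^*\ge Nm/(14n^{3/2})$. The two cases differ by a factor $\Omega(m/n^{7/2})$. For $m=2n^s$, with a sufficiently large constant $s$ depending on $\varepsilon$, this exceeds $N^{1/3-\varepsilon}$. $\square$

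## 4. Comparison with Existing Chains and Algorithms.

Table 4.1 collects the results. By (1.3), multiplying its entries by $N$ gives the corresponding bounds for the smallest $K$.

**TABLE 4.1.** *Order of the worst-case value of $H^*$, for fixed $\Delta\ge4$ and fixed $t$. The lower bounds hold for infinitely many $N$.*

| Networks | Lower bound | Upper bound |
|---|---|---|
| degree $\le\Delta$, connected | $N^2$ | $N^2$ |
| degree $\le\Delta$, 2-connected | $N^{4/3}$ | $N^{4/3}\log^{4/3}N$ |
| degree $\le\Delta$, 3-connected | $N\log N$ | $N\log^2N$ |
| $t$-tough, $0<t\le1/2$ | $N^2$ | $N^2$ |
| $t$-tough, $1/2<t\le1$ | $N^{3/2}$ | $N^{3/2}\log^2N$ |
| $t$-tough, $t>1$ | $N$ | $N\log^2N$ |

The two rows with $N^2$ are known. A path is $1/2$-tough and has $R_{\max}\ge N-1$. Conversely, the Metropolis chain of [13] has $P(u,v)=1/\max\{d_u,d_v\}$ on edges, where $d_u$ is the degree. The degrees along a shortest path sum to at most $3N$, so $H(P)\le6N^2$; compare [17].

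Reversible chains need order $N^2$ in the worst case of every row. Join the nodes of a cycle whenever their distance is at most $r$. For large $N$, this graph is $2r$-regular, $2r$-connected, and $r$-tough. For symmetric $P$, the Dirichlet principle, with distance along the cycle as test function, gives $R_{\max}=\Omega(N/r^2)$.

For MISM, cases i) and ii) of Theorem 1, with fixed $\beta$ or $t$, give the iteration bound $O(N^2\log^2N)D$. This is within $O(\log^2N)$ of the bound for the cyclic method, using only memoryless forwarding between neighbors. For reversible chains on the same classes, the worst-case value of $KD$ has order $N^3D$. Hitting times also govern the variance-reduced token method of Even [9], to which the same chains apply.

Our lower bounds concern $H$ and $K$, and not the actual convergence speed of (1.2). On rapidly mixing networks, the analysis of Duchi, Agarwal, Johansson, and Jordan [8] gives a better guarantee than $KD$.

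## 5. Conclusions.

A memoryless chain with uniform stationary distribution can come within $O(\log^2N)$ of the hitting time of a Hamiltonian cycle without such a cycle being present. It suffices that the network be 3-connected with bounded degree, or $t$-tough for a fixed $t>1$. Neither threshold can be lowered, and we have determined the exponents below them.

Two questions remain. The first is whether the worst case for 3-connected networks of bounded degree is $N\log N$, $N\log^2N$, or in between. The second is whether some constant toughness gives $H^*=O(N)$, as Chvátal's conjecture would imply.
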